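# LOWER BOUNDS BEYOND THE SQUARE ROOT FOR MINIMUM IMPURITY PARTITIONS IN THE PLANE

Claude

*Autonomous unpublished manuscript*

Let $m$ points of the plane be divided into $k$ cells so as to minimize the average of a concave function $\phi$ of the cell means. For fixed $k$ this can be done in polynomial time. For $k$-means with centers restricted to a given list, the degree of the polynomial is known to be $O(\sqrt k)$. Put $\alpha=\log_32=0.6309\ldots$. We show that, under the exponential time hypothesis, the degree for the unrestricted problem is at least a constant multiple of $k^\alpha$. The result concerns exact minimization with rational data written in binary. It applies to unweighted planar $k$-means, to the Gini and entropy impurities with three classes, and to the generalized variance of two responses. With no complexity hypothesis, we show that for fixed $k\ge77$ and large $m$, a procedure that works for every concave $\phi$ needs at least $m^{k^\alpha/160}$ evaluations of $\phi$ in the worst case.

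*Key words and phrases.* Partitioning, $k$-means, decision trees, quantization, exponential time hypothesis, planar separators.

**1. Introduction.** Let $\mathscr X$ be a set of $m$ categories with a probability distribution $P$. Let $Y:\mathscr X\to\mathscr U$, where $\mathscr U\subset\mathscr R^n$ is convex, and let $\phi:\mathscr U\to\mathscr R^1$ be concave. The impurity of a partition $C:\mathscr X\to\{1,\ldots,k\}$ is

$$\Psi(C)=\sum_c P(C=c)\,\phi\big(E(Y\mid C=c)\big),\tag{1}$$

with empty cells omitted. When $P$ is uniform and $\phi(y)=-\|y\|^2$, the quantity $m\Psi(C)$ equals

$$V(C)=-\sum_c\frac{\big\|\sum_{x\in C^{-1}(c)}Y(x)\big\|^2}{|C^{-1}(c)|}.\tag{2}$$

This differs by a constant from the within-cell sum of squares, so its minimization is the $k$-means problem.

Burshtein, Della Pietra, Kanevsky and Nádas (1992) proved that (1) has a minimizer whose cells are convex in $Y$. They deduced that, for fixed $n$ and $k$, a minimizer can be found in time polynomial in $m$. Our subject is the degree of this polynomial.

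For $n=1$ the cells are intervals [Fisher (1958) and Breiman, Friedman, Olshen and Stone (1984) treated special cases], and dynamic programming gives degree 2 for every $k$. For $k$-means, Inaba, Katoh and Imai (1994) obtained degree $O(nk)$. Cohen-Addad, Karthik, Saulpic and Schwiegelshohn (2026) gave conditional evidence that this is optimal for small $k$ when the dimension grows.

The first difficult case is $n=2$, which includes classification with three classes. Planar $k$-means is NP-hard when $k$ is part of the input [Mahajan, Nimbhorkar and Varadarajan (2012)]. However, the adjacency graph of a convex partition is planar and has separators of size $O(\sqrt k)$, which suggests degree $O(\sqrt k)$. That degree is attained for the planar $k$-center problem [Agarwal and Procopiuc (2002)]. Following Marx and Pilipczuk (2015), Cohen-Addad, de Mesmay, Rotenberg and Roytman (2018) attained it for planar $k$-median and $k$-means with centers taken from a given list. They also proved a matching lower bound for a version with penalties.

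Exact algorithms with unrestricted centers are the subject of three recent preprints [Tan (2026), arXiv:2612.26377 and arXiv:2612.27002], the second of which also treats hardness above dimension 2. We have seen only parts of these and do not use them. We know of no earlier lower bound in the plane of order greater than $\sqrt k$.

In Section 2 we prove two lower bounds of order $k^\alpha$ on the degree, where

$$\alpha=\log_32>0.63.$$

The first is for a fixed impurity and assumes the exponential time hypothesis. The second is unconditional and counts evaluations of an unknown impurity. We do not claim that $\alpha$ is the best possible exponent. Section 3 gives examples. The two constructions on which the proofs rest are in the Appendices.

**2. Results.** Call a concave function $\phi$ on $\mathscr U\subset\mathscr R^2$ *regular* if it has three continuous derivatives near a rational interior point $y_0$, and its Hessian at $y_0$ is $-2\gamma H$ with $\gamma>0$ and $H$ rational and positive definite.

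We use the exponential time hypothesis (ETH) in the following form: for some $\delta>0$, no algorithm decides in time $O(2^{\delta N})$ the satisfiability of a conjunction of $N$ clauses, each with at most three literals. This is equivalent to the usual form by the sparsification lemma of Impagliazzo, Paturi and Zane (2001). We may assume that each variable occurs at most three times, by replacing it with a cycle of copies that imply one another.

Both proofs pass through an auxiliary minimization problem. A *network* consists of a planar bipartite graph $G$, whose vertices are called *variables* and *hubs*, and the following rational data:

1. For each variable $i$, a finite set of states and a real function $u_i$ on that set.
2. For each edge $iA$, a function $\tau_{iA}$ from the states of $i$ to $\mathscr R^2$.
3. For each hub $A$, a nonnegative definite quadratic form $q_A$ on $\mathscr R^2$.

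A configuration $s=(s_i)$ gives hub $A$ the *input* $w_A(s)=\sum_{i\sim A}\tau_{iA}(s_i)$. Its *energy* is

$$F(s)=\sum_iu_i(s_i)-\sum_Aq_A(w_A(s)).\tag{3}$$

Define

$$k(G)=\#\text{hubs}+2\,\#\text{variables}+24\,\#\text{edges}.$$

Proposition 1 (Appendix A) builds a network with $3^h$ variables that selects a number with $2^h$ digits and is charged its square. Proposition 2 (Appendix B) turns the minimization of (3) into a planar $k$-means problem with $k(G)$ cells.

THEOREM 1. *Assume ETH. There are constants $c_0>0$ and $k_0$ with the following property. For every $k\ge k_0$ and every regular $\phi$, no algorithm finds a minimizer of (1) in time $O(\ell^{\,c_0k^\alpha})$, where $\ell$ is the binary length of the rational data $(P,Y)$. This holds even if $P$ is uniform and the points $Y(x)$ are distinct.*

PROOF. Fix $k\ge153$. Let $h$ be the largest integer with $153\cdot3^h\le k$, and put $b=2^h$. Then $b>(k/459)^\alpha\ge k^\alpha/48$. Constants implied by $O_k$ may depend on $k$ and $\phi$. Consider a formula as above with $N\ge15b^4$ clauses.

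We first arrange the formula in a $b\times b$ array. Assign each Boolean variable to a row and each clause to a column. An occurrence of a variable in a clause then falls in one position $(i,j)$. Let $N_{ij}$ count the occurrences there.

Under independent uniform assignments, $EN_{ij}\le3N/b^2$. Each of the at most $3N$ occurrences shares a variable or a clause with at most four others, so

$$E\sum_{i,j}(N_{ij}-EN_{ij})^2\le15N.$$

The method of conditional expectations finds, in polynomial time, an assignment for which this sum is at most $15N$. Every position then holds at most

$$3N/b^2+\sqrt{15N}\le\omega:=\lceil4N/b^2\rceil$$

occurrences.

Put $D=2^\omega$, and consider arrays $(x_{ij})_{0\le i,j<b}$ with entries in $\{0,\ldots,D-1\}$. Reserve one binary digit of $x_{ij}$ for the truth value of the variable in each occurrence at $(i,j)$. Call a row admissible if occurrences of the same variable receive the same value. Call a column admissible if all its clauses are satisfied. The formula is satisfiable if and only if some array has all its rows and columns admissible.

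Define

$$S_i=\Big\{\sum_jx_jD^{bj}:\ x\text{ admissible as row }i\Big\},\qquad S'_j=\Big\{\sum_ix_iD^{i}:\ x\text{ admissible as column }j\Big\},$$

and form the sumsets

$$Z=\sum_iD^iS_i,\qquad Z'=\sum_jD^{bj}S'_j.$$

The number $\sum x_{ij}D^{i+bj}$ determines the array. Hence the formula is satisfiable if and only if $Z\cap Z'\ne\varnothing$.

Apply Proposition 1 to the sets $S_i$ with base $D$, and again to the sets $S'_j$ with base $D^b$. In both cases take $\lambda=2$, $v_1=(1,0)$ and $v_2=v_3=0$. Identify the first terminals of the two networks to form one hub $A$; the graph stays planar. Put $q_A(w)=\|w\|^2$, and give the other terminals the zero form.

Take the penalty $\Pi$ to exceed an upper bound for $q_A(w_A)$ by at least 1. This is possible because $w_A$ does not depend on $\Pi$. If either half of a configuration is not proper, then $F\ge1$. If both halves are proper, with values $z\in Z$ and $z'\in Z'$, then

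$$F=2z^2+2z'^2-(z+z')^2=(z-z')^2.$$

Thus $\min F=0$ for a satisfiable formula, and $\min F\ge1$ otherwise.

The graph has $k(G)=149\cdot3^h+4\le k$. Add isolated hubs until $k(G)=k$. The resulting graph depends only on $k$.

Each set of states is a sum of at most $b$ of the $S_i$, or of at most $b$ of the $S'_j$. An element of such a sum is specified by $b$ nonnegative integers less than $bD$. Each variable therefore has at most $R=(bD)^b$ states. All entries of the network have $O_k(N)$ bits.

Proposition 2 now supplies $m=O_k(R^5)=O_k(2^{20N/b})$ points of norm $O_k(1)$, and numbers $T$ and $\varepsilon\ge2^{-O_k(N)}$, such that

$$\min_CV(C)=T+\varepsilon^2\min_sF(s).\tag{4}$$

It remains to pass from $V$ to $\phi$. Choose a matrix $J$ with $J^\dagger HJ=I$, where $\dagger$ denotes transposition. For small $\rho>0$, replace each point $z$ by a rational point within $\rho^2$ of $y_0+\rho Jz$. Choose these points distinct, and give them equal probabilities.

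Expand $\phi$ about $y_0$. The constant and linear terms contribute the same amount to (1) for every partition. Therefore, uniformly in $C$,

$$\Psi(C)=\text{const.}+\gamma\rho^2\big(V(C)/m+O_k(\rho)\big),$$

where $V$ refers to the original points. Take $\rho$ to be a sufficiently small multiple of $\varepsilon^2/m$. Any minimizer $C$ of $\Psi$ then satisfies $V(C)\le\min V+\varepsilon^2/4$. By (4), computing $V(C)-T$ to within $\varepsilon^2/8$ decides the formula.

The rational points can be written with $O_k(N)$ bits. Both $\ell$ and the time spent on the reduction are thus $O_k(2^{c_1N/b})$, with $c_1$ an absolute constant. An algorithm as in the statement would decide satisfiability in time

$$O_k\big(2^{c_1N/b}+2^{48c_0c_1N}\big).$$

This contradicts ETH if $48c_0c_1<\delta$ and $k$ is so large that $c_1/b<\delta$. □

In particular, ETH excludes a running time $f(k)\,\ell^{O(\sqrt k)}$ for every function $f$.

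The construction shows where the separator argument breaks down. A separator may meet few cells, but the impurity of each depends on the exact sum of its points. In our instances a single cell has on the order of $k^\alpha$ neighbors, and its sum records on the order of $k^\alpha\log m$ bits that matter to the optimum.

The precision must grow with $k$ for this to happen. If the coordinates are integers bounded by $M$, there are at most $m(2mM+1)^2$ possible cell means. The algorithm of Cohen-Addad, de Mesmay, Rotenberg and Roytman (2018, Section 7) then solves $k$-means in time $(mM)^{O(\sqrt k)}$. Theorem 1 says that, under ETH, $M$ cannot be replaced there by $\log M$.

The enumeration of Burshtein, Della Pietra, Kanevsky and Nádas (1992) uses $\phi$ only by evaluating it. For procedures of that kind no hypothesis is needed.

THEOREM 2. *Let $k\ge77$, and let $m$ be sufficiently large in terms of $k$. There is a list of at most $m$ equally probable points of $\mathscr R^2$ with the following property. Suppose that a procedure, possibly randomized, knows the points and evaluates $\phi$ at no more than $Q$ arguments. Suppose that for every smooth concave $\phi$ on $\mathscr R^2$ it returns a minimizer of (1) with probability at least $1/2$. Then*

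$$Q\ge m^{k^\alpha/160}.$$

*This holds even if an evaluation also returns all derivatives of $\phi$.*

PROOF. Let $h$ be the largest integer with $77\cdot3^h\le k$. Then $b=2^h>(k/231)^\alpha>k^\alpha/31$. Apply Proposition 1 with base $r$, with every $S_j=\{0,\ldots,r-1\}$, and with $\lambda=1$, $v_1=(1,0)$ and $v_2=v_3=0$. Give the first terminal the form $\|w\|^2$ and the other two the zero form, and take $\Pi$ large.

Then $\min F=0$. For each $z\in\{0,\ldots,r^b-1\}$, some minimizing configuration gives the first terminal the input $(z,0)$. The graph has $k(G)\le77\cdot3^h$, and we add isolated hubs until $k(G)=k$.

Each variable has at most $br$ states, so Proposition 2 yields $O_k(r^5)$ points. Choose $r$ of order $m^{1/5}$ so that there are at most $m$ of them. We obtain $r^b$ partitions $C_z$, all optimal for $\phi_*(y)=-\|y\|^2$, and distinct points $y_z$ such that $y_z$ is a cell mean of $C_z$.

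Take disjoint open discs $\Delta_z$ centered at the $y_z$. Let $\psi_z\ge0$ be smooth, with compact support in $\Delta_z$ and with $\psi_z(y_z)>0$. Scale it down so that $\phi_z=\phi_*-\psi_z$ is concave. The impurity of $C_z$ under $\phi_z$ is strictly less than the minimum impurity under $\phi_*$. Consequently every minimizer for $\phi_z$ has a cell mean in $\Delta_z$.

Fix the random choices of the procedure and run it on $\phi_*$. Its arguments of evaluation and the cell means of its output meet at most $Q+k$ of the discs. For any other disc $\Delta_z$, it behaves identically on $\phi_z$ and fails.

Averaging over $z$ and the random choices gives $(Q+k)/r^b\ge1/2$. Since $b/5>k^\alpha/155$, the assertion follows for large $m$. □

**3. Examples.** Each lower bound in this section is an instance of Theorem 1. It assumes ETH and concerns exact minimization with rational data.

*Clustering.* The function $\phi(y)=-\|y\|^2$ is regular. Hence $k$-means for distinct, unweighted points of the plane requires degree at least $c_0k^\alpha$. Freeing the centers from a given list thus raises the order of the degree.

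*Classification.* Let $Y(x)$ be the conditional distribution of a class $\Theta\in\{1,2,3\}$, with its first two probabilities as coordinates. At $(1/3,1/3)$ the Hessians of the Gini index $1-\sum y_\theta^2$ and of the entropy $-\sum y_\theta\log y_\theta$ are negative multiples of

$$\begin{pmatrix}2&1\\1&2\end{pmatrix}.$$

Both impurities are regular. The bound therefore applies to the best $k$-way split of a categorical predictor in a tree with three classes.

*Channel quantization.* Regard $\Theta$ as the input of a channel and the category $X$ as its output. Maximizing the mutual information between $\Theta$ and $C(X)$ is the same as minimizing the entropy impurity. With two input symbols the degree is bounded independently of $k$ [Kurkoski and Yagi (2014)]. With three it is at least $c_0k^\alpha$.

*Regression.* For a bivariate response, Burshtein, Della Pietra, Kanevsky and Nádas (1992) derive two impurities: the trace of the covariance matrix, and twice the square root of its determinant. The first reduces to clustering the conditional means. For the second, take conditional means zero and conditional covariance matrices

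$$\begin{pmatrix}1+y_1&y_2\\y_2&1-y_1\end{pmatrix}.$$

The impurity becomes $2(1-y_1^2-y_2^2)^{1/2}$, which is regular at the origin. The bound applies to both criteria.

## APPENDIX A

Hubs contribute only concave terms to (3), whereas the proofs above need the convex term $z^2$ for a long number $z$. We obtain it from the squares of three numbers with half as many digits, in the manner of Karatsuba and Ofman (1962). The three subproblems fit into the three parts of a subdivided triangle. The same subdivision gives the exponent $\log_32$ in the work of Moon and Moser (1963) on long paths. The use of long numbers to encode satisfiability is standard; see Pătraşcu and Williams (2010).

Define graphs $G_h$, each drawn in a triangle whose corners are hubs $A_1,A_2,A_3$, called *terminals*. The graph $G_0$ has one variable, joined to all three terminals. To obtain $G_h$, place a new hub $O$ inside the triangle. For $a=1,2,3$, draw a copy of $G_{h-1}$ in the triangle formed by $O$ and the two terminals other than $A_a$, and call it copy $a$.

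Thus $G_h$ is planar, with $3^h$ variables, $3^{h+1}$ edges and $(3^h-1)/2$ hubs besides the terminals. Write $F^\circ$ for the energy (3) with the terms of the three terminals omitted.

PROPOSITION 1. *Let $b=2^h$, let $S_0,\ldots,S_{b-1}$ be nonempty finite sets of integers, let $B$ be a positive integer, and put $Z=\sum_jB^jS_j$. Let $v_1,v_2,v_3$ be rational vectors, and let $\lambda,\Pi\ge0$ be integers. Call a configuration* proper with value $z\in Z$ *if*

$$F^\circ=\lambda z^2\qquad\text{and}\qquad w_{A_a}=zv_a,\quad a=1,2,3.$$

*There is a network on $G_h$ such that:*

(i) *Every $z\in Z$ is the value of a proper configuration, and every configuration that is not proper has $F^\circ\ge\Pi$.*

(ii) *Each set of states is the sum of a nonempty subfamily of the $S_j$.*

(iii) *The sets of states, and the functions $\tau$ on edges at the terminals, do not depend on $\lambda$ or $\Pi$.*

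*For fixed $h$, the bit length of the entries is at most a constant multiple of that of the given numbers.*

PROOF. We use induction on $h$. For $h=0$ take the states $S_0$, with $u(z)=\lambda z^2$, and let the edge to $A_a$ carry $zv_a$.

For $h\ge1$ put $\beta=B^{b/2}$. Give copies 1, 2 and 3 the digit sets

$$S_j,\qquad S_{j+b/2},\qquad S_j+S_{j+b/2}\qquad(0\le j<b/2),$$

respectively. Their sets of values satisfy $Z_3=Z_1+Z_2$ and $Z=Z_1+\beta Z_2$.

Choose the terminal vectors of the copies so that proper configurations with values $z_1,z_2,z_3$ give

$$\begin{aligned}
w_{A_1}&=\big((\beta-1)z_2+z_3\big)v_1,\\
w_{A_2}&=\big((1-\beta)z_1+\beta z_3\big)v_2,\\
w_{A_3}&=(z_1+\beta z_2)v_3,\\
w_O&=(z_1-d,\ z_2-d),\qquad d=(z_1+z_2-z_3)/3.
\end{aligned}$$

This is possible because the expressions are linear and $w_{A_a}$ does not involve $z_a$.

Put $\Lambda=\lambda(1+\beta^2)+3\Pi$ and

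$$q_O(t_1,t_2)=\Lambda\big(t_1^2+t_2^2+(t_1+t_2)^2\big)-\lambda(t_1+\beta t_2)^2.$$

This form is nonnegative definite by the Cauchy–Schwarz inequality.

Build the copies with $\Lambda$ in place of $\lambda$, and with an integer penalty $\Pi'\ge\Pi+\max q_O(w_O)$. The maximum is over all configurations. By (iii) for the copies, it does not depend on $\Pi'$, and it can be bounded from the largest entries of the tables.

The energy $F^\circ$ of each copy is always nonnegative. If some copy is not proper, the total is therefore at least $\Pi'-q_O(w_O)\ge\Pi$.

Suppose that all three are proper, and write $w_O=(t_1,t_2)$. The identity

$$z_1^2+z_2^2+z_3^2=t_1^2+t_2^2+(t_1+t_2)^2+3d^2$$

gives

$$F^\circ=3\Lambda d^2+\lambda(t_1+\beta t_2)^2.$$

If $d\ne0$, then $|d|\ge1/3$ and $F^\circ\ge\Lambda/3\ge\Pi$. If $d=0$, the configuration is proper with value $z_1+\beta z_2$. Every element of $Z$ arises in this way, since $z_1+z_2\in Z_3$ whenever $z_1\in Z_1$ and $z_2\in Z_2$.

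This proves (i). Properties (ii) and (iii) and the bound on bit lengths are inherited from the copies. □

## APPENDIX B

We now realize a network by points in the plane. Many coincident points hold each cell mean near a prescribed site, and a few points near the cell boundaries can change sides. At a coarse scale these points are forced to encode a configuration. A much smaller displacement of them then supplies its energy.

Throughout this Appendix, implied constants depend only on $G$.

PROPOSITION 2. *Let $G$ be a planar bipartite graph with no isolated variable, and let $k=k(G)$. Consider a network on $G$ in which each variable has at most $R$ states. There are $m=O(R^5)$ points of norm $O(1)$, not necessarily distinct, numbers $T$ and $\varepsilon>0$, and a partition $C_s$ into $k$ cells for each configuration $s$, such that:*

(i) *$V(C_s)=T+\varepsilon^2F(s)$ for every $s$.*

(ii) *Some $C_s$ minimizes $V$ among all partitions into at most $k$ cells.*

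(iii) *If $q_A$ is positive definite, one cell of $C_s$ has as its mean a fixed one-to-one affine function of $w_A(s)$.*

*If the entries of the network have at most $\beta$ bits, then $\log(1/\varepsilon)=O(\beta+\log R)$. For fixed $G$, the points and $T$ can be computed to within $2^{-t}$ in time $m^2$ times a polynomial in $\beta$, $t$ and $\log R$.*

PROOF. By repeating states, we may suppose that every variable has the states $1,\ldots,R$.

*Step 1: Sites and links.* Replace each edge $iA$ of $G$ by four paths of length 2. The resulting graph is simple and planar. By the theorem of Koebe (1936), it is the tangency graph of a family of closed discs with disjoint interiors. Call the centers and the points of tangency *sites*. Join each center by a *link* to each point of tangency on its circle.

A link with ends $p,p'$ is *clear* if the closed disc with diameter $pp'$ contains no other site. Equivalently,

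$$(p-p'')\cdot(p'-p'')>0\qquad\text{for every other site }p''.\tag{5}$$

Every link is clear, because this disc lies in the interior of a disc of the packing except at the point of tangency. Since (5) is strict, we may move the sites slightly so that they are rational and no three are collinear.

Each edge $iA$ has now become four paths of four links from the site of $i$ to the site of $A$. We say that these links, and all their ends except hubs, *belong to* $i$. The links that meet hubs are the *last* links.

Write $p_v$ for the position of site $v$. Orient each link $e$, and let $a_e$ be half the vector from its tail to its head. Last links have their tails at the hubs. The links at the site of a variable are oriented so that their vectors lie in one open half-plane. The remaining orientations are arbitrary.

For the four last links of an edge $iA$, any three of the vectors $(1,a_e)\in\mathscr R^3$ are independent. There are therefore nonzero integers $n_e$ with

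$$\sum n_e=0,\qquad\sum n_ea_e=0\qquad\text{over these four links.}\tag{6}$$

Put $n_e=1$ on the other links.

Every site $v$ other than a hub now has a rational vector $d_v$ with

$$n_e\,a_e\cdot d_v>0\qquad\text{for all links }e\text{ at }v.\tag{7}$$

At the site of a variable this follows from the choice of orientation. Every other such site has exactly two links, and they are not parallel.

Replace each such $v$ by two sites $p_v\pm\eta d_v$, with $\eta>0$ small and rational. Join them by a *short* link with $a_e=\eta d_v$. Attach an old link from $v$ to $v'$ to the site $p_v+\eta d_v$ if $(p_{v'}-p_v)\cdot d_v>0$, and to $p_v-\eta d_v$ otherwise. This product is nonzero by (7).

For small $\eta$ the attachment rule gives (5) when $p''$ is the twin of an end of the link. The other instances of (5) hold by continuity, and the short links are also clear.

Recompute the vectors $a_e$ and the integers in (6). These integers are proportional to nonzero $3\times3$ minors, so we can keep their signs. Hence (7) still holds for the old links. The four last links of an edge remain pairwise nonparallel. There are now exactly $k(G)$ sites.

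*Step 2: A quadratic form that enforces agreement.* Give all short links the same positive integer $n_e=\nu$, and put $g_e=n_ea_e$ for every link. For a vector $f=(f_e)$ indexed by the links, write $\xi_e=f_e/n_e$. Define

$$\Gamma(f)=\sum_{v\text{ not a hub}}\ \sum_{\{e,e'\}\text{ at }v}(g_e\cdot g_{e'})(\xi_e-\xi_{e'})^2-\sum_A\Big\|\sum_{e\text{ at }A}\xi_eg_e\Big\|^2.$$

By (6), this is unchanged when a constant is added to $\xi_e$ on all links belonging to one variable.

As a form in $\xi$, it equals $\nu\Gamma_1+\Gamma_0$, where $\nu\Gamma_1$ collects the pairs containing a short link and neither $\Gamma_1$ nor $\Gamma_0$ depends on $\nu$. By (7), $\Gamma_1\ge0$. It vanishes exactly when $\xi$ is constant on the links of each variable. Thus $\Gamma_1$ is positive definite modulo those constants, and so is $\Gamma$ for large $\nu$.

Expanding the squares gives

$$\Gamma(f)=\sum_e\kappa_ef_e^2-\sum_v\Big\|\sum_{e\text{ at }v}f_ea_e\Big\|^2,\qquad
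\kappa_e=n_e^{-2}\sum_{\substack{v\text{ an end of }e\\ v\text{ not a hub}}}\ \sum_{e'\text{ at }v}g_e\cdot g_{e'}.$$

For large $\nu$ the short link dominates each inner sum, so every $\kappa_e>0$. Fix $\nu$ large enough for both purposes.

For each variable $i$, select one link $e(i)$ that begins one of its paths. This link has $n_{e(i)}=1$ and meets no hub. Put $\chi_e(j)=\kappa_ej^2$, and add to it the distance from $j$ to $[1,R]$ when $e$ is a selected link. Set

$$\tilde\Gamma(f)=\sum_e\chi_e(f_e)-\sum_v\Big\|\sum_{e\text{ at }v}f_ea_e\Big\|^2.$$

For a configuration $s$, let $f(s)$ have coordinates $n_es_i$ on the links belonging to $i$. Among integer vectors, $\tilde\Gamma$ vanishes exactly at the $f(s)$. Its coefficients are rational and depend only on $G$. Hence there is $\gamma_0>0$, depending only on $G$, with

$$\tilde\Gamma(f)\ge\gamma_0\qquad\text{for all other integer }f.\tag{8}$$

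*Step 3: The points.* Put $K=(R+1)\max|n_e|$ and $W=W_0K^5$. The integer $W_0$ will be large in terms of $G$, and no implied constant depends on it.

Let $o_v$ be the sum of $a_e$ over links with tail $v$, minus the sum over links with head $v$. Place $W$ points, the *anchors* of $v$, at $p_v-Ko_v/W$. On a link $e$ with tail $v$, place the $2K$ points

$$z_{e,j}=p_v+(1+t_{e,j})a_e,\qquad t_{e,j}=\frac{\chi_e(j)-\chi_e(j-1)}{4W\|a_e\|^2},\qquad -K<j\le K.$$

There are $O(R^5)$ points in all. We have $t_{e,j}=O(K/W)$ and

$$t_{e,j+1}-t_{e,j}\ge\frac{\kappa_e}{2W\|a_e\|^2}.\tag{9}$$

For an integer vector $f$ with all $|f_e|\le K$, define a partition $C^f$ with one cell for each site. Anchors go to their own site. The point $z_{e,j}$ goes to the tail of $e$ if $j\le f_e$, and to its head otherwise. Put $C_s=C^{f(s)}$.

The cell of $v$ has $m_v=W+O(K)$ points, and its first moment about $p_v$ is

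$$\sum_{e\text{ at }v}f_ea_e+O(K^2/W).$$

In particular its mean is $p_v+O(K/W)$.

The sum of squares of a cell about its mean equals its sum of squares about $p_v$, less the squared norm of this moment divided by $m_v$. Moving $z_{e,j}$ from head to tail increases its squared distance from its site by $4t_{e,j}\|a_e\|^2$. Summing these contributions, we find a number $T_0$ such that

$$V(C^f)=T_0+\tilde\Gamma(f)/W+O(K^3/W^2)\qquad\text{for all }f.\tag{10}$$

*Step 4: Permitted displacements.* Let $\sigma_e:\{-K,\ldots,K\}\to\mathscr R^2$ vanish at $\pm K$, and move $z_{e,j}$ by $\sigma_e(j)-\sigma_e(j-1)$. In $C^f$ this adds $\sigma_e(f_e)$ to the sum of the tail cell and subtracts it from the sum of the head cell.

We shall use only displacements in which each $\sigma_e(j)$ has a component $O(K^2/W)$ perpendicular to $a_e$ and a component $O(K^3/W^2)$ parallel to it. By (2) and the estimate for the means, they change $V(C^f)$ by

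$$4\sum_ea_e\cdot\sigma_e(f_e)+O(K^3/W^2)=O(K^3/W^2).$$

Thus (10) remains true.

We claim that (ii) holds after any such displacement, if $W_0$ is large. Take the cell means of an optimal partition as centers. Assigning every point to a nearest center again gives an optimal partition.

The optimal sum of squares is $O(K)$, as one sees by putting centers at the anchors. Every site therefore has a center within $O(\sqrt{K/W})$ of it. For large $W_0$ these $k$ centers are distinct, so there are no others. The anchors go to the center of their own site. Since each link is clear, its points go to the centers of its two ends.

The squared distance to the tail center, minus the squared distance to the head center, is an affine function with gradient $4a_e+O(\sqrt{K/W})$. By (9), its increment from the displaced $z_{e,j}$ to the displaced $z_{e,j+1}$ is at least

$$\frac{\kappa_e}{W}-O\Big(\frac{K^{5/2}}{W^{3/2}}+\frac{K^3}{W^2}\Big)\ge\frac{\kappa_e-O(W_0^{-1/2})}{W}>0.$$

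The points sent to the tail thus form an initial segment, and the optimal partition is some $C^f$. By (8) and (10), with $W_0$ large, $f=f(s)$ for some $s$. This proves the claim.

*Step 5: The hub terms.* Consider the cell of a hub $A$ in $C_s$, before any displacement. By (6), its size $m_A$ does not depend on $s$. A last link $e$ at $A$ contributes to its sum the vector

$$(K+f_e)(p_A+a_e)+\frac{\chi_e(f_e)-\chi_e(-K)}{4W\|a_e\|^2}\,a_e.$$

Add these vectors over the four last links of an edge $iA$, with $f_e=n_es_i$. By (6), the result is a constant plus a vector $r_{iA}(s_i)=O(K^2/W)$.

Choose a matrix $L_A$ with $\|L_Aw\|^2=q_A(w)$. Let $\varepsilon\le1$ be the largest power of 2 such that, for all arguments,

$$\varepsilon\sqrt{m_A}\,\|L_A\tau_{iA}\|\le W^{-1},\qquad \varepsilon^2|u_i|\le W^{-2},\qquad\varepsilon^2q_A(w_A)\le W^{-2}.$$

For computation, upper bounds obtained from the largest table entries may be used here.

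Take two last links $e,e'$ of $iA$. They are not parallel. For each state $j$, we can therefore choose $\sigma_e(n_ej)\perp a_e$ and $\sigma_{e'}(n_{e'}j)\perp a_{e'}$, both $O(K^2/W)$, whose sum is

$$\varepsilon\sqrt{m_A}\,L_A\tau_{iA}(j)-r_{iA}(j).$$

Set all other values of $\sigma$ to zero. Since $|n_ej|<K$, this displacement is permitted. The sum of the cell of $A$ in $C_s$ becomes

$$\text{const.}+\varepsilon\sqrt{m_A}\,L_Aw_A(s),\tag{11}$$

which gives (iii).

By (11), the cell of $A$ contributes $-\varepsilon^2q_A(w_A(s))$ to (2), together with a constant and functions of single variables. The contribution of a site belonging to $i$ depends only on $s_i$. Therefore

$$V(C_s)=T+\sum_i\zeta_i(s_i)-\varepsilon^2\sum_Aq_A(w_A(s))\tag{12}$$

for a number $T$ and functions $\zeta_i$ with $\zeta_i(1)=0$. Varying one $s_i$ at a time in (10) shows that $\zeta_i=O(K^3/W^2)$.

*Step 6: The variable terms.* On the selected link $e=e(i)$, put $\sigma_e(j)=\theta_{ij}a_e$ for $1\le j\le R$. This affects only two cells, both belonging to $i$. When $s_i=j$, it changes $V(C_s)$ by exactly

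$$\mu_{ij}\theta_{ij}-\mu'_{ij}\theta_{ij}^2,\qquad\mu_{ij}=4\|a_e\|^2+O(K/W),\quad\mu'_{ij}=O(1/W),$$

where the coefficients do not depend on the other coordinates of $s$.

For large $W_0$ there is a $\theta_{ij}=O(K^3/W^2)$ for which this change equals $\varepsilon^2u_i(j)-\zeta_i(j)$. The displacement is permitted and leaves (11) unchanged. Equation (12) now becomes (i), and Step 4 gives (ii).

Finally, the sites, the integers $n_e$ and $W_0$ depend only on $G$. All other quantities come from the tables by sums over cells, a bounded number of further arithmetic operations, and square roots. This gives the stated bounds on $\varepsilon$ and on the time of computation. □
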